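# Caching with Self-Timed Updates: The Computation Cost of Distrusting the Request Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache that pays $K$ for each execution of its algorithm can update rarely when requests are stochastic. Between updates, however, it cannot notice that they have stopped being stochastic. We ask how much it must spend on ordinary Poisson traffic to keep a regret guarantee against an adversary. At each update the cache chooses the time of the next one. The adversary does not see the cache's random choices, sends bunches with bounded second moment, and keeps the mean request rates in a known compact convex set on which no single cache is always best. For Poisson rates $r$ in this set with a unique best cache, the optimal regret plus computation cost is $K\ln T/h(r)$ up to an additive constant, where $h(r)$ is given by a variational formula. The lower bound covers every policy with expected adversarial regret $O(T^\alpha)$, $\alpha<1$. One policy attains it for all such $r$, with $O(\sqrt T)$ adversarial regret including computation. In an example with two user classes and capacity $C$, the coefficient $1/h(r)$ is $\ln C+O(1)$, whereas policies with deterministic timers need a coefficient of at least $2C$.**

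***Index Terms*—Caching; Computation Cost; Regret; Self-Triggered Updates**

## I. Introduction

Running a caching algorithm costs computation even when the cached files do not change. Venkatesh, Chatterjee and Moharir [1] add this cost to the regret and study updates on a prescribed schedule. For stochastic requests with Poisson arrivals, a geometric schedule gives them modified regret $O(\log T)$. For adversarial requests they use polynomially many updates and obtain $O(T^{2/3})$ at best. They observe that an operator can seldom be sure of the stochastic model, and they ask whether adversarial arrivals or adversarial file requests matter more. This suggests the following question. *If the traffic is in fact stochastic, how much computation does it cost not to rely on that?*

The closest other work is that of Faizal et al. [2]. When a cost is charged for fetching files, they obtain $O(1)$ stochastic regret and $O(\sqrt T)$ adversarial regret with one policy. Distrust is cheap there because the policy watches every request for free. They also study fixed update times, and Qiao and Wu [3] study update times imposed by the environment. Batched learning with purely stochastic data is studied in [4], [5]. We know of no earlier lower bound on the number of updates that an adversarial guarantee forces on stochastic input.

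Several of our tools are borrowed. Choosing the next wake-up in advance is the idea of self-triggered control [6]. Testing a stochastic model and falling back on an adversarial algorithm follows Bubeck and Slivkins [7], and randomly shifted geometric grids are standard [8]. Our fallback adapts the Shrinking Dartboard algorithm [9] to a memoryless clock, a kind of schedule used in [10], and competes with changing caches as in [11]. The instance-dependent form of the answer is modelled on Lai and Robbins [12].

### A. Our Contributions

All results use the model of Section II. In particular, the adversary does not see the policy's random choices, and the Poisson traffic has a unique best cache.

- We determine, up to an additive constant, the least modified regret on Poisson traffic that is compatible with an adversarial guarantee over a known convex set of request rates (Theorems 1 and 2).
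- We evaluate the answer for arbitrary file requests. It depends only on the popularity gap and on the ratio of actual to admissible load (Corollary 1).
- We show by example that randomizing the timer can reduce the coefficient of $K\ln T$ from linear to logarithmic in the cache capacity (Theorem 3 and Corollary 2).
- As a baseline, we show that if file requests are known to be i.i.d. and only the arrivals are distrusted, $K\log^*T+O(1)$ suffices (Theorem 4).

## II. The Model

The library has $L$ files and the cache holds $C$ of them, with $1\le C<L$. Let $Y\subset\{0,1\}^L$ be the set of cache configurations. The bunch of requests in slot $t$ is a count vector $x_t\in\mathbb Z_+^L$, with size $N_t=\|x_t\|_1$. Write $X_t=x_1+\dots+x_t$. If the cache in slot $t$ is $y_t\in Y$, it earns $\langle x_t,y_t\rangle$ hits.

**Policies:** An *update* at time $t$, that is, at the end of slot $t$, costs $K>0$. It reads $x_1,\dots,x_t$, chooses a cache, and fixes the time of the next update. Between updates the policy neither observes nor acts. The first update is at time $0$, and $B(T)$ is the number of updates before time $T$. The policy may use a private random seed and does not know $T$.

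A policy has *deterministic timers* if its update times are functions of the traffic alone. Its caches may still be random. All schedules in [1] are of this kind.

**File requests and arrivals:** A *threat set* is a compact convex set $G\subset\mathbb R_+^L$, known to the policy. We assume that no single cache maximizes $\langle g,\cdot\rangle$ for all $g\in G$. Put $\Lambda=\max_{g\in G}\|g\|_1$ and fix $V\ge\Lambda+\Lambda^2$. Traffic is *admissible* if it is independent of the seed and

$$g_t:=\mathbb E[x_t\mid x_1,\dots,x_{t-1}]\in G,\qquad \mathbb E[N_t^2\mid x_1,\dots,x_{t-1}]\le V .$$

This includes every deterministic sequence with $x_t\in G$.

In *Poisson traffic with rates* $r$, the counts $x_{t,i}$ are independent Poisson variables with means $r_i$. Equivalently, $r=\lambda\mu$, where $\lambda$ is the arrival rate and $\mu$ is the popularity distribution. The policy does not know $r$. We call $r$ *untied* if it has a unique best cache $y^*$, and then write

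$$\Delta_y=\langle r,y^*-y\rangle,\qquad \gamma=\min_{y\ne y^*}\Delta_y>0 .$$

**Regret:** The adversarial regret is

$$R_G(T)=\sup_{\text{admissible traffic}}\mathbb E\Big[\max_{y\in Y}\langle X_T,y\rangle-\sum_{t\le T}\langle x_t,y_t\rangle\Big].$$

The modified adversarial regret $\widetilde R_G(T)$ has $KB(T)$ added inside the expectation. A policy is *robust* if $R_G(T)=O(T^\alpha)$ for some $\alpha\in(0,1)$. On Poisson traffic, the modified regret is

$$R_r(T)=\mathbb E\sum_{t\le T}\Delta_{y_t}+K\,\mathbb EB(T).$$

Implied constants may depend on $L,C,K,G,V$. In bounds on $R_r$ they may also depend on $r$, and in lower bounds on the policy.

**The growth exponent:** For $z,y\in Y$, $p\in[0,1]$ and $h>0$, define

$$d_z(g)=\max_{y'\in Y}\langle g,y'-z\rangle,\qquad \psi_{z,y}(p)=\max_{g\in G}\big\{\langle g,y-z\rangle-p\,d_z(g)\big\},$$

$$\Gamma_{z,y}(h)=\int_0^h e^u\,\psi_{z,y}(u/h)^+\,du=h\int_0^1e^{hp}\,\psi_{z,y}(p)^+\,dp,$$

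with $\Gamma_{z,y}(0)=0$. For untied $r\in G$, let

$$h(r)=\max\{h\ge0:\ \Gamma_{y^*,y}(h)\le\Delta_y\ \text{ for all }y\ne y^*\}. \tag{1}$$

To interpret (1), suppose the cache has held $y^*$ for $t$ slots, so that it leads $y$ by about $t\Delta_y$ hits. The traffic now changes. If updates are spaced by a factor $e^h$ with a random offset, the policy has looked by time $e^ut$ with probability $p=u/h$. A policy that has looked can play the best response to the new rates. The adversary can therefore erode the lead at rate at most $\psi(p)$, and by $t\Gamma(h)$ in total. Formula (1) asks that the lead cover this loss.

We record some elementary facts. Each $\psi$ is continuous and nonincreasing, with $\psi\le\Lambda$ and $\psi(1)\le0$. Each $\Gamma$ is continuous and nondecreasing, and

$$\Gamma(ch)\le c\,\Gamma(h)\qquad(0\le c\le1). \tag{2}$$

For every $z$, some $g\in G$ has a best cache $y$ with $\langle g,y-z\rangle>0$. Then $\psi_{z,y}(p)\ge(1-p)\langle g,y-z\rangle$, so $\Gamma_{z,y}$ is unbounded. Since $\Delta_y\le\Lambda$, there is an $H\ge1$, depending only on $G$ and $C$, with $0<h(r)\le H$ for all untied $r\in G$. Moreover, some $y\ne y^*$ gives equality in (1). Put $M=\lceil 2e^H\rceil$.

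Our policy calls a routine, given in Lemma 1 of the Appendix, that competes with a weighted family of *plans*. A plan is a sequence of caches.

---

**Algorithm 1** Learn, sleep, recover

Repeat the following phase. If it starts at time $t_0$, put $b=\lceil\sqrt{t_0}\rceil+M$.

1. **Learn.** Run the routine for $b^2$ slots, with the uniform prior on constant plans. Let $z$ be a best cache for the requests in these slots, breaking ties in a fixed order.

2. **Sleep.** Number the following slots $s=1,2,\dots$ and hold $z$. Put $Z_s(y)=\sum_{u\le s}\langle x_u,z-y\rangle$. For $s\ge b$ and $k=\lfloor s/M\rfloor$, let $h_s$ be the largest element of
$$\{s^{-1/2}\}\cup\{h\in[0,H]:\ \Gamma_{z,y}(h)\le Z_k(y)/k-2k^{-1/5}\ \text{ for all }y\ne z\}.$$
Put $\bar h_s=\max_{s\le u\le Ms}h_u$. Call slot $s\ge b$ *safe* if
$$Z_s(y)\ge s\,\Gamma_{z,y}(\bar h_s)+s^{4/5}\quad\text{for all }y\ne z,$$
and let $\sigma$ be the first unsafe slot. Put $\theta(s)=\sum_{u=b+1}^s1/(uh_u)$ and draw $U$ uniformly from $[0,1)$. Update at time $b$, and at each $s>b$ for which $(\theta(s-1),\theta(s)]$ meets $U+\mathbb Z$. Stop at the first update $W\ge\sigma$.

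3. **Recover.** Divide $(\sigma,M\sigma]$ into $J=O(\sigma^{1/4})$ blocks of length at most $\lceil\sigma^{3/4}\rceil$. Run the routine from time $W$ to time $M\sigma$. Half of its prior is uniform on constant plans, and half is uniform on plans that are constant within each block.

---

The values $h_u$ for $u\le Ms$ are known at time $s$, and

$$\theta(Ms)-\theta(s)\ge H^{-1}\ln(M/2)\ge1. \tag{3}$$

Hence each update can compute the time of the next one, and $W<M\sigma$. The phase boundaries and the times $\sigma$ depend only on the traffic.

We consider four settings.

1. **Setting 1:** *A general threat set.*
2. **Setting 2:** *Arbitrary file requests*, with trusted or distrusted arrivals.
3. **Setting 3:** *Arbitrary arrivals from two user classes*, each with a fixed popularity distribution.
4. **Setting 4:** *Arbitrary arrivals with i.i.d. file requests* from one unknown distribution.

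## III. Results

The first two theorems determine the cost of distrust up to an additive constant. All proofs are in the Appendix.

**Theorem 1.** *[Setting 1] For every robust policy and every untied $r\in G$,*

$$R_r(T)\ge\frac{K}{h(r)}\ln T-O(1).$$

**Theorem 2.** *[Setting 1] Algorithm 1 has $\widetilde R_G(T)=O(\sqrt T)$. For every untied $r\in G$ it also has*

$$R_r(T)\le\frac{K}{h(r)}\ln T+O(1).$$

The coefficient does not depend on $\alpha$: asking for adversarial regret $T^{0.99}$ costs as much as asking for $\sqrt T$. For arbitrary file requests, order $\sqrt T$ is necessary even with free updates [13].

**Corollary 1.** *[Setting 2] Let $G=\{g\ge0:\|g\|_1\le\Lambda\}$ or $G=\{g\ge0:\|g\|_1=\Lambda\}$. Let $r=\lambda\mu\in G$, with $\mu_1\ge\dots\ge\mu_L$ and $\mu_C>\mu_{C+1}$. Then $h(r)$ is the positive solution of*

$$\frac{e^h-1}{h}=1+\frac{\lambda}{\Lambda}(\mu_C-\mu_{C+1}).$$

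For small gaps, $1/h(r)\approx\Lambda/(2\lambda(\mu_C-\mu_{C+1}))$. With the second choice of $G$ we have $\Lambda=\lambda$, and the traffic in the lower bound keeps Poisson$(\lambda)$ arrivals throughout. Thus distrust of the files alone forces order $\log T$. Distrust of the arrivals as well multiplies the coefficient by about $\Lambda/\lambda$.

We next ask how much the random offset in Algorithm 1 gains. Put

$$\delta(r)=\min\big\{\Delta_y/\psi_{y^*,y}(0):\ \psi_{y^*,y}(0)>0\big\}.$$

**Theorem 3.** *[Setting 1] For every robust policy with deterministic timers and every untied $r\in G$,*

$$\liminf_{T\to\infty}\frac{R_r(T)}{\ln T}\ge\frac{K}{\ln(1+\delta(r))}.$$

In Setting 2 with a small gap, this is about twice the optimal coefficient. In other settings the difference can be exponential.

**Corollary 2.** *[Setting 3] Let $L=2C$, $a_i=2C+1-i$ and $a'_i=2C\cdot\mathbf 1\{i>C\}$. Let $G=\{\xi a+\zeta a':\xi,\zeta\in[0,1]\}$ and $r=a$. Then*

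$$\ln C-1\le\frac1{h(r)}\le\ln C+3,\qquad\text{whereas}\qquad\frac1{\ln(1+\delta(r))}\ge2C .$$

Here $a$ describes regular users, and $a'$ describes a crawler that requests the unpopular files uniformly. The adversary sets only the two arrival rates. To erode the smallest lead quickly, it must send enough crawler traffic to make many swaps profitable. A policy that happens to wake early makes all these swaps and outperforms a comparator that makes only one. In expectation, this gain pays for the outcomes in which the policy wakes late.

The last result shows that the $\log T$ term disappears when the adversary cannot change the relative popularities. As usual, $\log^*$ denotes the iterated logarithm, which also appears in anytime batched bandits [5].

**Theorem 4.** *[Setting 4] Suppose files are i.i.d. from an unknown $\mu$, independently of the arrivals. Suppose that, given past arrivals, $N_t$ has mean at most $\Lambda$ and second moment at most $V$. There is a deterministic policy whose modified regret against the $C$ most popular files is $O(\sqrt T)$, uniformly over $\mu$ and the arrivals. On untied Poisson traffic it has $R_r(T)\le K\log^*T+O(1)$.*

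## IV. Conclusion

When each look at the traffic has a price, a robust cache must keep paying even on stationary traffic, and formula (1) gives the exact rate. Adversarial arrivals from a single class add at most $K\log^*T+O(1)$. Adversarial files, or adversarial arrivals from two classes, can force order $K\log T$.

As in [1], we charge a flat cost per update, and we have not optimized the running time of an update or the additive constants. Efficient implementations for general threat sets remain open, as does the corresponding formula for high-probability regret.

## Appendix: Proofs

### A. Proof of Theorem 1

Write $h=h(r)$ and $z=y^*$. Choose $y\ne z$ with $\Gamma_{z,y}(h)=\Delta_y$, and put $\psi=\psi_{z,y}$. There is a $u_0\in(0,h]$ such that $\psi(u/h)>0$ exactly when $u<u_0$.

For $0\le u<u_0$, let $g(u)$ attain the maximum in $\psi(u/h)$, and put $d(u)=d_z(g(u))$. Since $\psi(u/h)>0$, we have $0<d(u)\le\Lambda$. Adding the optimality inequalities at two values of $u$ shows that $d$ is nonincreasing. Define

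$$\Phi(v)=\int_v^{u_0}e^ud(u)\,du\quad(0\le v\le u_0),\qquad \kappa=\int_0^{u_0}ue^ud(u)\,du=\int_0^{u_0}\Phi(v)\,dv>0,$$

and set $\Phi(v)=0$ for $v>u_0$. Under Poisson traffic with rates $r$, let $\varepsilon_t=\mathbb P(y_t\ne z)$, and let $w_j$ be the probability of an update at time $j$.

*An attack at time $t$.* Use Poisson rates $r$ through slot $t$. In each slot $s\in(t,e^{u_0}t)$, use Poisson rates $g(u_s)$, where $u_s=\ln(s/t)$. This traffic is admissible.

The first update at or after time $t$ was scheduled before time $t$, so the attack does not change its law. A union bound therefore gives

$$\mathbb P(y_s\ne z)\le q_s:=\varepsilon_t+\sum_{j=t}^{s-1}w_j .$$

The expected regret against $y$ in slot $s$ is at least

$$\langle g(u_s),y-z\rangle-q_sd(u_s)=\psi(u_s/h)+(u_s/h-q_s)\,d(u_s).$$

The first $t$ slots contribute at least $-t\Delta_y$. Comparing sums with integrals of functions of bounded variation gives

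$$\sum_s\psi(u_s/h)=t\Delta_y+O(1),\qquad\sum_su_sd(u_s)=t\kappa+O(1),\qquad\sum_{s>j}d(u_s)\le t\,\Phi(\ln(j/t))\quad(j\ge t).$$

By robustness, the regret at the end of the attack is $O(t^\alpha)$. The terms $t\Delta_y$ cancel, and dividing by $t$ yields

$$\sum_{j\ge t}w_j\,\Phi(\ln(j/t))\ge\frac\kappa h-\Phi(0)\varepsilon_t-O(t^{\alpha-1}). \tag{4}$$

*Averaging over attack times.* Fix $T\ge2$ and put $\bar B(n)=\sum_{j=1}^nw_j$. Let $t_0$ be the largest $n<T$ with $\bar B(n)\ge h^{-1}\ln n$; the value $n=1$ qualifies. Multiply (4) by $1/t$ and sum over $t_0<t\le e^{-h}T$.

Only indices $j\in(t_0,T)$ occur on the left. The coefficient of $w_j$ is at most

$$\sum_{t\le j}t^{-1}\Phi(\ln(j/t))=\kappa+O(1/j).$$

For these $j$ we have $\bar B(j)<h^{-1}\ln j$. Summing over dyadic ranges then gives $\sum_{t_0<j<T}w_j/j=O(1)$, uniformly in $T$. Hence, with $c=\Phi(0)/\kappa$,

$$\bar B(T-1)-\bar B(t_0)\ge\frac1h\ln\frac T{t_0}-c\sum_{t\le T}\frac{\varepsilon_t}t-O(1).$$

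Add the inequality $\bar B(t_0)\ge h^{-1}\ln t_0$, and use $\mathbb E\Delta_{y_t}\ge\gamma\varepsilon_t$, to get

$$R_r(T)\ge\frac Kh\ln T+\sum_{t\le T}\Big(\gamma-\frac{cK}t\Big)\varepsilon_t-O(1).$$

Only finitely many of the coefficients in the sum are negative. ∎

### B. The routine

Write $\mathbb E'$ for expectation over the seed with the traffic fixed.

**Lemma 1.** *Let $P_0$ be a prior on plans $\pi\in Y^n$ that are constant on each of $J$ given consecutive blocks. There is a routine with $O(\sqrt n+J)$ expected updates such that, for all $n'\le n$ and all $\pi$ in the support of $P_0$,*

$$\sum_{s\le n'}\langle x_s,\pi_s\rangle-\mathbb E'\sum_{s\le n'}\langle x_s,y_s\rangle\le\sqrt n\,\ln\frac1{P_0(\pi)}+\Xi .$$

*Here $\Xi\ge0$ depends only on the traffic. For admissible traffic, its mean given the history before the routine starts is $O(\sqrt n)$.*

*Proof.* Put $\eta=n^{-1/2}$ and $m=\lceil\Lambda\rceil+1$. Requests enter a virtual first-in-first-out queue. At the end of each slot, up to $m$ of them are fed to Hedge with prior $P_0$ and learning rate $\eta$. A plan has loss $1$ on a request if it missed that request in its arrival slot, and loss $0$ otherwise. The queue length is $Q_s=(Q_{s-1}+N_s-m)^+$, with $Q_0=0$. Let $P_s$ be Hedge's distribution after slot $s$.

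One request multiplies each probability by at least $e^{-\eta}$. Thus $P_s\ge(1-\rho)P_{s-1}$, where $\rho=1-e^{-\eta m}$. Draw the initial plan from $P_0$. After slot $s$, with probability $\rho$, redraw it from

$$\big(P_s-(1-\rho)P_{s-1}\big)/\rho .$$

By induction, the plan used in slot $s+1$ has law $P_s$. The redraw coins are independent of the traffic and can be tossed in advance. Updates are needed only at redraws and block boundaries, which gives the stated count.

On $A$ requests, Hedge without delay has regret at most $\eta^{-1}\ln(1/P_0(\pi))+\eta A/8$ against $\pi$ [14, Ch. 2]. On a request in slot $s$, the routine lags behind it by at most $Q_{s-1}+N_s$ steps. Each step moves the distribution by at most $\eta$ in total variation. We may therefore take

$$\Xi=\eta\sum_{s\le n}N_s(Q_{s-1}+N_s+1).$$

Finally, $\mathbb E[Q_s^2\mid\text{past}]\le Q_{s-1}^2-2Q_{s-1}+V+m^2$. Summing gives $\sum_{s\le n}\mathbb EQ_{s-1}=O(n)$, so $\mathbb E\,\Xi=O(\sqrt n)$. ∎

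### C. Proof of Theorem 2

**Adversarial traffic.** We bound the cost of each phase, truncated at time $T$, uniformly over the comparator $y$. By Lemma 1, the learning stage has expected cost $O(b)$, including updates.

Use the local clock of the sleep stage. Let $n$ be the local time at which the phase ends or the horizon is reached, whichever comes first. Since $h_s\ge s^{-1/2}$, we have $\theta(n)\le2\sqrt n$. The sleep and recovery stages therefore use $O(1+\sqrt{\min(\sigma,T)})$ expected updates. For their regret there are three cases.

*Case 1: $n<b$ or $\sigma=b$.* The regret is at most the number of requests in the first $Mb$ slots, which has mean $O(b)$.

*Case 2: $b\le n<\sigma$.* Slot $n$ is safe, so the regret against any $y$ is $-Z_n(y)\le0$.

*Case 3: $b<\sigma\le n$.* Against $z$, the regret is zero until $W$. By Lemma 1 it is at most $O(\sqrt\sigma)+\Xi$ afterwards.

Now let $y\ne z$, and abbreviate $\psi=\psi_{z,y}$, $\Gamma=\Gamma_{z,y}$ and $\bar h=\bar h_{\sigma-1}$. Slot $\sigma-1$ is safe, so the regret through slot $\sigma$ is at most

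$$-(\sigma-1)\Gamma(\bar h)-(\sigma-1)^{4/5}+N_\sigma. \tag{5}$$

For $s>\sigma$, let $p_s$ be the probability over $U$ that $W<s$. Then

$$p_s=\min\{1,\theta(s-1)-\theta(\sigma-1)\}\ge\min\{1,\bar h^{-1}\ln(s/\sigma)\}. \tag{6}$$

For $s-1\le M(\sigma-1)$ this follows from the definition of $\bar h$. For larger $s$, (3) gives $p_s=1$.

Let $I$ range over the recovery blocks intersected with $(\sigma,n]$. By convexity, the average $\bar g_I$ of $g_s$ over $I$ lies in $G$. Let $\pi$ be a plan that uses a best cache for $\bar g_I$ on each $I$. Its prior weight is at least $\frac12|Y|^{-J}$. Apply Lemma 1 and average over $U$. The regret against $y$ on $(\sigma,n]$ is at most

$$\sum_{\sigma<s\le n}\big\langle x_s,\ y-(1-p_s)z-p_s\pi_s\big\rangle+O(\sigma^{3/4})+\mathbb E'\Xi. \tag{7}$$

Put

$$D=\sum_I\Big\|\sum_{s\in I}(x_s-g_s)\Big\|_1,\qquad p_I=\max_{s\in I}p_s .$$

First replace $p_s$ by $p_I$ in (7). Since $p_s$ is monotone and lies in $[0,1]$, the error is at most the largest number of requests in a block, which is at most $\Lambda\lceil\sigma^{3/4}\rceil+D$. Next replace $x_s$ by $g_s$. The coefficient vectors are now constant on blocks and lie in $[-1,1]^L$, so the error is at most $D$.

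After these replacements, block $I$ contributes

$$|I|\big(\langle\bar g_I,y-z\rangle-p_I\,d_z(\bar g_I)\big)\le|I|\,\psi(p_I)\le\sum_{s\in I}\psi(p_s)^+ .$$

By (6) and monotonicity, the total over all blocks is at most

$$\int_\sigma^{e^{\bar h}\sigma}\psi\big(\bar h^{-1}\ln(s/\sigma)\big)^+ds=\sigma\Gamma(\bar h).$$

Add (5), and use $\Gamma(\bar h)\le\Lambda e^H$ and $2D\le\frac12\sigma^{4/5}+2D^2\sigma^{-4/5}$. The margin $(\sigma-1)^{4/5}$ absorbs both $\frac12\sigma^{4/5}$ and $O(\sigma^{3/4})$, up to a constant. The regret against every $y\ne z$ is thus at most

$$N_\sigma+\mathbb E'\Xi+2D^2\sigma^{-4/5}+O(1).$$

The time $\sigma$ is a stopping time, and the blocks are known at that time. By Cauchy–Schwarz and orthogonality of martingale differences, the conditional mean of $D^2$ is at most $JLVM\sigma=O(\sigma^{5/4})$. Apart from $N_\sigma$, the bound therefore has conditional mean $O(\sqrt\sigma)$.

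*Summing over phases.* Start times at least double from one phase to the next. Hence the terms $b$ and $\sqrt{\min(\sigma,T)}$, summed over phases that start before $T$, total $O(\sqrt T)$.

For the terms $N_\sigma$, return to global time and use $N_t\le\sqrt t+N_t^2/\sqrt t$. There is at most one such time per phase, so the first terms total $O(\sqrt T)$. The second terms have total mean at most $V\sum_{t\le T}t^{-1/2}$. This proves $\widetilde R_G(T)=O(\sqrt T)$.

**Poisson traffic.** Call $k$ *accurate* in a phase with $z=y^*$ if

$$|Z_k(y)/k-\Delta_y|\le\tfrac12k^{-1/5}\quad\text{for all }y .$$

There is an $s_0=s_0(r)$ with the following property. If $s\ge\max(s_0,b)$, $z=y^*$, and every $k\in[\lfloor s/M\rfloor,s]$ is accurate, then

$$\text{slot }s\text{ is safe, and }\quad h_s\ge\big(1-O(s^{-1/5})\big)h(r)\ge h(r)/2. \tag{8}$$

To see safety, take $u\in[s,Ms]$. The definition of $h_u$ and accuracy give $\Gamma_{z,y}(h_u)\le\Delta_y-\frac32s^{-1/5}$. When $h_u=u^{-1/2}$, the same bound holds because $s$ is large. Hence

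$$s\,\Gamma_{z,y}(\bar h_s)+s^{4/5}\le s\Delta_y-\tfrac12s^{4/5}\le Z_s(y).$$

For the bound on $h_s$, apply (2) with $c=1-\frac5{2\gamma}k^{-1/5}$ and $k=\lfloor s/M\rfloor$. This shows that $c\,h(r)$ belongs to the set defining $h_s$.

Call $s\ge b$ *bad* for a phase if either

- $z=y^*$ and some $k\in[\lfloor s/M\rfloor,s]$ is not accurate; or
- $z\ne y^*$, and either $s=b$ or $Z_{s-1}(y^*)\ge0$.

Here $Z$ is defined for all local times, even after the stage ends. Stages begin at stopping times, so Chernoff bounds show that $s$ is bad for a given phase with conditional probability $O(\exp(-c's^{3/5}))$, for some $c'>0$. At most $s^2+1$ phases have $b\le s$. Let $S$ be the maximum of $s_0$ and all values that are bad for some phase. A union bound shows that $S$ has finite moments of all orders.

By (8) and the definition of safety, every finite $\sigma$ is at most $S$, and every phase with $z\ne y^*$ ends. So there is a last phase. It has $z=y^*$, and its sleep stage begins by time $O(S^2)$. The earlier slots cost $O(S^2)$ in total. Afterwards only updates contribute to $R_r$, and by (8) their number is at most

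$$3+\theta(T)\le O(S)+\sum_{s\le T}\Big(\frac1{s\,h(r)}+O(s^{-6/5})\Big)=\frac{\ln T}{h(r)}+O(S).$$

Taking expectations completes the proof. ∎

### D. Proof of Corollary 1

Let $y\ne z$. Since $d_z(g)\ge\langle g,y-z\rangle$, we have $\psi_{z,y}(p)\le(1-p)\Lambda$. Equality holds when $g$ puts rate $\Lambda$ on one file in $y$ but not in $z$. Thus

$$\Gamma_{z,y}(h)=\Lambda\Big(\frac{e^h-1}h-1\Big)$$

for every $y\ne z$. The smallest $\Delta_y$ is $\lambda(\mu_C-\mu_{C+1})$, and (1) gives the claim. ∎

### E. Proof of Theorem 3

Choose $y$ and $g\in G$ with $\langle g,y-y^*\rangle=\psi_{y^*,y}(0)=:\psi_0>0$ and $\Delta_y=\delta(r)\psi_0$. Fix $\beta>1+\delta(r)$, and define $\varepsilon_t$ as in Appendix A.

Under Poisson rates $r$, let $E_t$ be the event that no update occurs in $[t,\beta t)$. Since the timers are deterministic, $E_t$ is determined by the traffic before slot $t$. The adversary uses rates $r$ through slot $t$. On $E_t$ it then uses Poisson rates $g$ through slot $n=\lceil\beta t\rceil$. Otherwise it continues with $r$. This traffic is admissible.

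Compare the policy with $y$ on $E_t$ and with $y^*$ elsewhere:

$$R_G(n)\ge\mathbb E\sum_{s\le n}\langle x_s,y^*-y_s\rangle+\mathbb E\big[\mathbf 1_{E_t}\langle X_n,y-y^*\rangle\big].$$

On $E_t$ the cache remains $y_t$ through slot $n$, so the first term is at least $-\Lambda n\varepsilon_t$. The second is at least

$$(\beta-1-\delta(r))\,\psi_0\,t\,\mathbb P(E_t)-\sqrt{\Lambda t}.$$

Therefore $\mathbb P(E_t)=O(t^{\alpha-1}+t^{-1/2}+\varepsilon_t)$.

An update at time $j$ rules out $E_t$ only for $t\in(j/\beta,j]$. The sum of $1/t$ over that interval is at most $\ln\beta+\beta/j$. For any fixed $t_1\ge1$,

$$\Big(\ln\beta+\frac\beta{t_1}\Big)\mathbb EB(T)\ge\sum_{t_1\le t\le T/\beta}\frac{1-\mathbb P(E_t)}t\ge\ln T-O\Big(1+\sum_{t\le T}\frac{\varepsilon_t}t\Big).$$

As in Appendix A, the term $\gamma\sum_t\varepsilon_t$ in $R_r(T)$ absorbs the last sum. Divide by $\ln T$ and let $T\to\infty$. Then let $t_1\to\infty$ and $\beta\downarrow1+\delta(r)$. ∎

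### F. Proof of Corollary 2

Here $z=y^*$ holds files $1,\dots,C$. A cache $y$ that swaps $k$ files has $\langle a',y-z\rangle=2Ck$ and $\Delta_y\ge1+3+\dots+(2k-1)=k^2$, with equality for the best such swap. For $g=\xi a+\zeta a'$, it follows that

$$d_z(g)=\max_{m\in\{0,\dots,C\}}(2C\zeta m-\xi m^2),\qquad\langle g,y-z\rangle\le2C\zeta k-\xi k^2 .$$

If $p\ge k/C$, choose $m$ randomly from the integers nearest to $k/p$, with mean $k/p$. Its variance is at most $1/4$, so

$$p\,d_z(g)\ge2C\zeta k-\xi(k^2/p+p/4).$$

Thus $\psi_{z,y}(p)\le k^2/p$ in this range. For all $p$ we also have $\psi_{z,y}(p)\le2Ck$. Integrating gives

$$\Gamma_{z,y}(h)\le he^hk^2(2+\ln C).$$

At $h=1/(3+\ln C)$, the right side is $(1-h)e^hk^2\le\Delta_y$. Hence $1/h(r)\le3+\ln C$.

Now let $y$ be the best single swap, so that $\Delta_y=1$. For $p\ge1/C$, take $\xi=1$ and $\zeta=1/(Cp)$. Then $d_z(g)\le1/p^2$, so $\psi_{z,y}(p)\ge1/p-1$. It follows that $\Gamma_{z,y}(h)\ge h(\ln C-1)$, and so $1/h(r)\ge\ln C-1$.

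For the same $y$ we have $\psi_{z,y}(0)=2C$. Hence $\ln(1+\delta(r))\le\delta(r)\le1/(2C)$. ∎

### G. Proof of Theorem 4

Start with any cache and update at time $1$. At an update at time $t$, having seen $n$ requests, cache the $C$ most requested files. Call $t$ *confident* if $n\le t^{5/4}$ and the $C$th largest count exceeds the next by at least $t^{3/4}$. Sleep for $\lceil t\exp(t^{1/8})\rceil$ slots if $t$ is confident, and for $\lceil\sqrt t\rceil$ slots otherwise. This uses $O(\sqrt T)$ updates.

*Long sleeps.* Condition on the arrivals. A suboptimal cache at a confident time $t$ requires some file to lead a more popular one by $t^{3/4}$. By Hoeffding's inequality, this has probability at most $L^2\exp(-t^{1/4}/2)$. Multiplying by the expected number of requests in the sleep and summing over $t$ gives total regret $O(1)$.

*Short sleeps.* Let $\omega$ be the largest number of requests in $\lceil\sqrt T\rceil$ consecutive slots up to $T$. Doob's inequality gives $\mathbb E\omega=O(\sqrt T)$.

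If the $k$th request falls in a short sleep, its cache is based on $n\ge k-\omega$ samples. Its regret is at most $\|\hat\mu_n-\mu\|_1$, where $\hat\mu_n$ is the empirical distribution. Doob's inequality for the reverse martingale $\hat\mu_n$ gives

$$\mathbb E\sup_{n\ge j}\|\hat\mu_n-\mu\|_1\le2\sqrt{L/j}.$$

Given the arrivals, short sleeps therefore contribute at most $\omega+4\sqrt{L\|X_T\|_1}$. This has mean $O(\sqrt T)$.

*Poisson traffic.* By Chernoff bounds, the last non-confident time $S$ has finite mean. Short sleeps and the updates up to time $S$ cost $O(S)$. Later update times satisfy $t_{i+1}\ge\exp(t_i^{1/8})$. Once $t_i\ge16^{16}$, which takes a bounded number of updates, this implies $t_{i+1}^{1/16}\ge\exp(t_i^{1/16})$. Hence at most $\log^*T+O(1)$ of these updates occur before time $T$. ∎
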